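# Limits of Non-Diagonal Weights in the Non-Euclidean Contraction Analysis of Gaussian Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davydov, Proskurnikov and Bullo determined when Hopfield and firing-rate networks contract in diagonally weighted $\ell_1/\ell_\infty$ norms. We ask how much is gained by the norm $\|Rx\|_\infty$, where $R$ is an arbitrary weight matrix with $m$ rows. We consider $n$ neurons with unit dissipation, activation slopes ranging over $[0,1]$, and independent centered Gaussian synapses of variance $g^2/n$.

With probability tending to one, the largest certifiable gain $g$ changes its order at $2n$ rows. For fixed $\theta>0$ and $m\le(2-\theta)n$, it has order $n^{-1/2}$, as for diagonal weights. For $m=2n$ it has order $n^{-1/4}$, attained by an explicit norm. For $2n\le m\le ne^n$ it has order $(\ln(m/n)/n)^{1/4}$. Thus, for these networks, invertible weights improve the diagonal test by at most a constant factor, and matching the Euclidean test takes exponentially many rows.

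## I. Introduction

**Motivation from neuroscience and machine learning.** A contracting neural network forgets its initial state, entrains to periodic stimuli and tolerates modeling errors. The norm in which it contracts determines the form of these guarantees. Norms of $\ell_\infty$ type control each neuron separately and match the usual model of adversarial perturbations [1], [2].

For networks with unit dissipation and activation slopes in $[0,1]$, Davydov, Proskurnikov and Bullo [1] prove contractivity whenever the Metzler majorant of the synaptic matrix has spectral abscissa less than one. This *M-Hurwitz test* is optimal among diagonally weighted $\ell_1/\ell_\infty$ norms, but it ignores cancellation between excitation and inhibition. In the standard Gaussian model [3], with synaptic variance $g^2/n$, it requires $g=O(n^{-1/2})$. The Euclidean norm certifies a constant $g$.

**Weights beyond the diagonal.** In [1], weighted norms are defined for every invertible matrix, while only diagonal weights are optimized. A full weight has as many parameters as the synaptic matrix and can be chosen after seeing it. One might therefore expect it to recover much of the gap. We determine the order of the improvement, for both square and tall weights.

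**Literature review.** Non-diagonal weights are well established in Euclidean contraction analysis; see [4] and the recent matrix inequalities in [5]. In the non-Euclidean setting, Kuang and Lin [6] characterize the diagonalizable planar linear systems that are weakly contracting in some fully weighted $\ell_1/\ell_\infty$ norm. The works [7], [8] exhibit systems certified by orthant-monotonic or subset-sum norms when standard norms fail.

Molchanov and Pyatnitskiy [9] showed that norms $\|Rx\|_\infty$ certify every asymptotically stable linear differential inclusion if the number of rows is unrestricted. Ahmadi and Jungers [10] showed that, for discrete-time switched systems, this number cannot be bounded in terms of the dimension. Their examples approach the stability boundary. Here the Euclidean margin is large and the dimension grows.

A general way to obtain a weight is to approximate the Euclidean ball by a polytope. With $2n\le m\le ne^n$ pairs of facets, the best approximation factor has order $\sqrt{n/\ln(m/n)}$ [11], [12]. For $m=2n$ this gives no improvement in order over [1]. We show that the true loss for Gaussian networks is the square root of that factor.

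**Contributions.** First, we give an explicit norm with $2n$ rows that certifies every firing-rate network of the above type with $\|A\|_2<n^{-1/4}$, and we extend it to more rows. The construction adapts the Rota–Strang device of maximizing over matrix products [13].

Second, we prove a matching lower bound for Gaussian networks and every $m\ge2n$. It uses Šidák's inequality in the manner of Gluskin [12].

Finally, we prove that for Gaussian networks no weight with at most $(2-\theta)n$ rows improves on [1] by more than a factor $O(\theta^{-6})$. The proof shows that a better weight would describe a large block of the synaptic matrix with too few bits. Combining a net with Gaussian small-ball estimates is also an idea of Gluskin [14].

**Notation.** We write $[d]$ for the diagonal matrix with diagonal $d$, and $\alpha(A)$ for the spectral abscissa. The Metzler majorant $\lceil A\rceil_{\rm Mzr}$ replaces the off-diagonal entries of $A$ by their absolute values. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The $k$-th row of $A$ is $A_k$, and $A_{JS}$ is the submatrix with rows in $J$ and columns in $S$. A norm is *monotonic* if $|x|\le|y|$ entrywise implies $\|x\|\le\|y\|$. The letter $c$ denotes positive absolute constants.

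## II. Preview of the main contractivity result

We study the Hopfield and firing-rate networks

$$\dot x=-x+A\Phi(x)+u,\qquad \dot x=-x+\Phi(Ax+u),\tag{1}$$

where $u\in\mathbb R^n$ is constant and $\Phi(x)=(\phi_1(x_1),\dots,\phi_n(x_n))$.

**Assumption 1** (Activation functions). The difference quotients of each $\phi_i$ have infimum $0$ and supremum $1$.

ReLU and $\tanh$ satisfy this assumption.

For $R\in\mathbb R^{m\times n}$ of rank $n$, we call $\|x\|_R:=\|Rx\|_\infty$ an *$m$-row norm* and denote its log norm by $\mu_R$. These are exactly the norms whose unit ball is a polytope with at most $m$ pairs of facets. Their duals have unit balls with at most $m$ pairs of vertices. For $m=n$, the two families are the $\ell_\infty$ and $\ell_1$ norms with arbitrary invertible weights.

Define

$$\lambda_m(A):=\inf_{R\in\mathbb R^{m\times n},\ \operatorname{rank}R=n}\ \max_{d\in[0,1]^n}\mu_R([d]A).$$

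This quantity is positively homogeneous in $A$, nonincreasing in $m$, and at least $\alpha(A)$. For invertible $A$, Lemma 2 shows that each network in (1) contracts in some $m$-row norm if and only if $\lambda_m(A)<1$.

Throughout, $G\in\mathbb R^{n\times n}$ has independent $N(0,1/n)$ entries, and $\Lambda:=\min\{n,\ln(m/n)\}$.

**Theorem 1** (Optimal weights for Gaussian networks). *Fix $\theta\in(0,1]$. With probability tending to one as $n\to\infty$, the following hold simultaneously for all $m$:*

*(i) if $n\le m\le(2-\theta)n$, then $c\,\theta^6\sqrt n\le\lambda_m(G)\le\sqrt n$;*

*(ii) if $m\ge2n$, then $c\,(n/\Lambda)^{1/4}\le\lambda_m(G)\le12\,(n/\Lambda)^{1/4}$.*

For $A=gG$, the supremum of the certifiable gains is $1/\lambda_m(G)$. This gives the following comparison.

| Certificate | Threshold for $g$ |
|---|---|
| M-Hurwitz test [1] | $(1+o(1))\sqrt{\pi/(2n)}$ |
| Best weight, $n\le m\le(2-\theta)n$ | $\Theta_\theta(n^{-1/2})$ |
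| Best weight, $m=2n$ | $\Theta(n^{-1/4})$ |
| Best weight, $2n\le m\le ne^n$ | $\Theta\big((\ln(m/n)/n)^{1/4}\big)$ |
| Euclidean norm | $\Theta(1)$ |

The weight may depend on $G$ and may be arbitrarily ill-conditioned. Since $G^\top$ has the same law as $G$, the same orders hold for the dual norms. In particular, statement (i) covers every invertibly weighted $\ell_1$ norm.

Proofs of the technical Lemmas 3, 5 and 6 are in the Appendix.

## III. Review of relevant tools

### A. Log norms and contractivity

The log norm $\mu(M)=\lim_{h\to0^+}(\|I_n+hM\|-1)/h$ is convex and satisfies

$$\alpha(M)\le\mu(M)\le\|M\|,\qquad \|e^{tM}\|\le e^{t\mu(M)}\quad(t\ge0).$$

By [1], the minimal one-sided Lipschitz constant of a locally Lipschitz vector field $f$ on $\mathbb R^n$ equals $\operatorname{ess\,sup}_x\mu(Df(x))$. We call $f$ *contracting* if this number is negative.

**Lemma 2** (Reduction to $\lambda_m$). *Let $A$ be invertible and let Assumption 1 hold. Each network in (1) contracts in some $m$-row norm if and only if $\lambda_m(A)<1$. It contracts in the dual of some $m$-row norm if and only if $\lambda_m(A^\top)<1$.*

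*Proof.* Almost everywhere, the Jacobians are $-I_n+A[d]$ and $-I_n+[d]A$, where $d\in[0,1]^n$ is the vector of slopes. This vector visits every neighborhood of every vertex of the cube on a set of positive measure. By convexity, the essential supremum of the log norm is its maximum over the cube.

The identity $\mu_R(A[d])=\mu_{RA}([d]A)$ now gives the first claim. Passing to the dual norm transposes the argument of $\mu$, which gives the second. ∎

### B. Gaussian estimates

The next lemma collects standard facts and direct consequences of them.

**Lemma 3** (Gaussian estimates). *Let $\xi$ be a standard Gaussian vector and let $s>0$.*

*(i) If $h$ is $L$-Lipschitz, each of the events $\pm(h(\xi)-\mathbb Eh(\xi))\ge s$ has probability at most $e^{-s^2/(2L^2)}$.*

*(ii) For a matrix $Z$ with $m$ rows, $\mathbb P(\|Z\xi\|_\infty\le s)\ge\exp(-2\|Z\|_F^2/s^2)$. If all rows have Euclidean norm at most one, this probability is also at least $\exp(-m/(e^{s^2/2}-1))$.*

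*(iii) If $P,Q\in\mathbb R^{n\times q}$ have orthonormal columns and $Z\in\mathbb R^{q\times q}$, all three deterministic, then*

$$\mathbb P\Big(\|P^\top GQ-Z\|_*\le\frac{q^{3/2}}{8\sqrt n}\Big)\le e^{-q^2/60}.$$

*(iv) With probability tending to one, $G$ is invertible and*

$$\|G\|_2\le3,\qquad\alpha(G)\ge\tfrac12,\qquad\min_{k,l}|G_{kl}|\ge n^{-3}.$$

*Moreover, $\alpha(\lceil G\rceil_{\rm Mzr})$ and all row norms $\|G_k\|_1$ equal $(1+o(1))\sqrt{2n/\pi}$.*

## IV. New log norm results

### A. A norm that looks one step ahead

A one-step Rota–Strang norm for the matrices $[d]A$ has a term for each of the $2^n$ activation patterns. For a monotonic base norm, a single term dominates them all.

**Lemma 4** (Look-ahead norm). *Let $\|\cdot\|$ be monotonic and let $\beta>0$ satisfy $\|A[d]A\|\le\beta^2$ for all $d\in[-1,1]^n$. Then the norm*

$$N(x):=\max\{\beta\|x\|,\|Ax\|\}$$

*satisfies $N([d]Ax)\le\beta N(x)$ for all $x$ and all $d\in[-1,1]^n$.*

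*Proof.* We have

$$N([d]Ax)=\max\{\beta\|[d]Ax\|,\|A[d]Ax\|\}\le\max\{\beta\|Ax\|,\beta^2\|x\|\}=\beta N(x).\qquad∎$$

### B. From log norms to induced norms

A bound on a log norm is one-sided and does not in general bound the induced norm. The next two lemmas recover two-sided information. In both, $\|\cdot\|$ is an arbitrary norm with log norm $\mu$, and

$$\|A\|_2\le3,\qquad\mu([d]A)\le b\quad\text{for all }d\in[0,1]^n.\tag{2}$$

**Lemma 5** (Products of length two). *Suppose (2) holds with $b\ge3$. For all $\sigma,\sigma'\in\{\pm1\}^n$, there is a decomposition $[\sigma']A[\sigma]A=B+E$ with $\|B\|\le30b^2$ and $\|E\|_2\le216/b$.*

**Lemma 6** (Induced norms of dense matrices). *Suppose (2) holds with $n\ge81$ and $n^{1/4}\le b\le n^{1/2}$. If $|A_{kl}|\ge n^{-3}$ for all $k,l$, then $\|[d]A\|\le6000\,b$ for all $d\in[-1,1]^n$.*

## V. Contracting neural network dynamics in $m$-row norms

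### A. Certificates with at least $2n$ rows

**Theorem 7** (Explicit weights). *Let $A\in\mathbb R^{n\times n}$ be nonzero.*

*(i) With $\beta=n^{1/4}\|A\|_2$ and $R=\begin{bmatrix}\beta I_n\\A\end{bmatrix}$, we have $\|[d]A\|_R\le\beta$ for all $d\in[-1,1]^n$. If $\beta<1$, then under Assumption 1 the firing-rate network contracts in $\|\cdot\|_R$ with rate $1-\beta$.*

*(ii) For every $m\ge2n$, some $m$-row norm satisfies $\|[d]A\|_R\le4(n/\Lambda)^{1/4}\|A\|_2$ for all $d\in[-1,1]^n$.*

*Proof.* For statement (i), note that

$$\|A[d]Ax\|_\infty\le\|A\|_2^2\|x\|_2\le\beta^2\|x\|_\infty,$$

and apply Lemma 4. Each increment of $x\mapsto\Phi(Ax+u)$ has the form $[d]A(x-y)$. This map is therefore $\beta$-Lipschitz in $\|\cdot\|_R$, which gives the rate.

For statement (ii), if $m<10n$ then $\Lambda\le\ln10$ and (i) suffices. Otherwise set $k=\min\{n,\lfloor\log_5(m/(2n))\rfloor\}$, so that $k\ge\Lambda/4$.

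Partition the coordinates into $\nu=\lceil n/k\rceil\le8n/\Lambda$ blocks of size at most $k$. Let $\|x\|$ be the largest Euclidean norm of a block of $x$. This norm is monotonic, and $\|x\|\le\|x\|_2\le\sqrt\nu\|x\|$. Hence Lemma 4 applies with $\beta=\nu^{1/4}\|A\|_2$.

The unit sphere of each block has a $1/2$-net with at most $5^k$ points. Using these points as linear functionals gives a weight $R$ with at most $2\nu5^k\le m$ rows and $\|x\|_R\le N(x)\le2\|x\|_R$. Thus

$$\|[d]A\|_R\le2\beta\le4(n/\Lambda)^{1/4}\|A\|_2.\qquad∎$$

The weight in (i) monitors both the firing rates $x$ and the synaptic inputs $Ax$. Theorem 9 will show that, for Gaussian networks, no choice of substantially fewer linear observables does as well.

### B. A lower bound for every number of rows

The following bound is deterministic. It applies, for example, to normalized Hadamard matrices.

**Theorem 8** (Lower bound for matrices with spread rows). *Let $m\ge n\ge5000$. Suppose $\|A\|_2\le3$ and $\|A_k\|_1\ge\frac34\sqrt n$ for every $k$. Then*

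$$\max\{\lambda_m(A),10^4\}\ge c\Big(\frac n{\ln(2m/n)}\Big)^{1/4}.$$

*Proof.* Let $b>\max\{\lambda_m(A),10^4\}$ and choose $R$ such that $\mu_R$ satisfies (2). Scale $R$ so that its longest row, $r^\top$, has Euclidean norm one. We find a vector of small $R$-norm that two activation patterns send far in the direction $r$.

Define

$$w_l=\sum_kr_k^2|A_{kl}|,\qquad h(x)=\sum_lw_l|(Ax)_l|.$$

The vector $w$ is a convex combination of the rows of $|A|$, so $\|w\|_2\le3$ and $\|w\|_1\ge\frac34\sqrt n$. In particular, $h$ is $9$-Lipschitz. Since $\|A_l\|_2\ge\frac34$,

$$\mathbb Eh(\xi)=\sqrt{2/\pi}\sum_lw_l\|A_l\|_2\ge0.44\sqrt n.$$

Put $s=\sqrt{2\ln(1+6000m/n)}$. Lemma 3(i)–(ii) gives

$$\mathbb P(h(\xi)\le0.2\sqrt n)\le e^{-n/3000},\quad\mathbb P(\|\xi\|_2\ge2\sqrt n)\le e^{-n/2},\quad\mathbb P(\|\xi\|_R\le s)\ge e^{-n/6000}.$$

The last bound exceeds the sum of the first two. Hence some $x$ satisfies $h(x)\ge0.2\sqrt n$, $\|x\|_2\le2\sqrt n$ and $\|x\|_R\le s$.

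Let $\sigma'$ be uniform on $\{\pm1\}^n$. Khintchine's inequality [15] states that $\mathbb E|\sum_k\sigma_k'a_k|\ge\|a\|_2/\sqrt2$. Together with Jensen's inequality, it yields

$$\mathbb E\max_{\sigma\in\{\pm1\}^n}r^\top[\sigma']A[\sigma]Ax=\sum_l|(Ax)_l|\;\mathbb E\Big|\sum_k\sigma'_kr_kA_{kl}\Big|\ge\frac{h(x)}{\sqrt2}\ge0.14\sqrt n.$$

Fix $\sigma,\sigma'$ attaining at least this value and apply Lemma 5:

$$0.14\sqrt n\le\|Bx\|_R+\|Ex\|_2\le30b^2s+432\sqrt n/b.$$

Since $b>10^4$, we obtain $b^2\ge0.003\sqrt n/s$. The claim follows because $s^2=O(\ln(2m/n))$. ∎

### C. Fewer than $2n$ rows

**Theorem 9** (Diagonal weights have the optimal order). *Fix $\theta\in(0,1]$ and let $m=\lfloor(2-\theta)n\rfloor$. Then $\lambda_m(G)\ge c\,\theta^6\sqrt n$ with probability tending to one.*

The proof uses a relation $UG_{SS}=MU$, where $U$ consists of most columns of the weight. A good certificate forces both $U$ and $M$ to have short approximate descriptions. When $m\le(2-\theta)n$, a dimension count lets us recover a large block of $G$ stably from these descriptions.

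*Proof.* Let $n$ be large in terms of $\theta$, and set

$$q=\lfloor\theta n/10\rfloor\ge\theta n/11,\qquad\kappa=\tfrac18(q/n)^{3/2},\qquad\delta=c_0\theta^{3/2},\qquad\eta=\delta^2\kappa^2/400.$$

Choose the absolute constant $c_0$ so small that, for all $\theta\in(0,1]$,

$$\delta\le\theta/2000,\qquad\delta^2\ln(9e/\delta^2)\le\theta^2/20000.$$

Then $\eta\ge c\theta^6$, $4\delta^2n\le q$ and $17\delta\sqrt{qn}\le\kappa n$.

*Step 1: a finite family of tests.* Call a matrix $Y$ with at most $2n$ rows and columns *compressible* if $\sum_{i,j}|Y_{ij}|\le\delta^2n^{3/2}$. Let $\hat Y$ be obtained by rounding each entry toward zero to a multiple of $n^{-1/2}$. Each rounding error is at most $\min\{|Y_{ij}|,n^{-1/2}\}$, so

$$\|Y-\hat Y\|_F\le\delta\sqrt n.\tag{3}$$

The matrix $\sqrt n\hat Y$ has at most $4n^2$ integer entries, with absolute sum at most $K=\lfloor\delta^2n^2\rfloor$. For fixed dimensions, the number of possible roundings is therefore at most

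$$\binom{8n^2+K}{K}\le(9e/\delta^2)^{\delta^2n^2}\le e^{\theta^2n^2/20000}.$$

A *code* is a triple $(S,\hat Y,\hat M)$. Here $S\subset\{1,\dots,n\}$ has size $n-q$, and $\hat Y\in\mathbb R^{m\times S}$ and $\hat M\in\mathbb R^{m\times m}$ are roundings of compressible matrices. There are at most $2^ne^{\theta^2n^2/10^4}$ codes.

Let $p=n-4q$. For each code, fix the following objects, independently of $G$:

- $J$ is the complement of $S$.
- $Q\in\mathbb R^{S\times q}$ consists of orthonormal right singular vectors for the $q$ smallest singular values of $\hat Y$.
- $O\in\mathbb R^{S\times p}$ consists of orthonormal right singular vectors for the $p$ largest singular values of $\hat Y$.

Call the code *regular* if these $p$ singular values are at least $1/2$. For a regular code, the singular value decomposition provides $H\in\mathbb R^{p\times m}$ with $H\hat Y=O^\top$ and $\|H\|_2\le2$. Put $X=H\hat M$. Let $P\in\mathbb R^{p\times q}$ consist of orthonormal left singular vectors for the $q$ smallest of the $p$ singular values of $X$.

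Since $q^2/60\ge\theta^2n^2/7260$, Lemma 3(iii) and a union bound show that, with probability tending to one,

$$\|G_{JS}Q\|_*>\kappa n\quad\text{for every code},\tag{4}$$

$$\|(OP)^\top G_{SS}Q-P^\top X\hat YQ\|_*>\kappa n\quad\text{for every regular code}.\tag{5}$$

Fix $G$ satisfying (4), (5) and Lemma 3(iv). Suppose, for a contradiction, that $\lambda_m(G)<\eta\sqrt n/6000$. Lemma 6 with $b=\eta\sqrt n/6000$ shows that some weight $R$ satisfies

$$\|R[d]Gx\|_\infty\le\eta\sqrt n\,\|Rx\|_\infty\quad\text{for all }x\text{ and all }d\in[-1,1]^n.\tag{6}$$

*Step 2: the code of the certificate.* Let $w_j=\sum_i|R_{ij}|$. Let $J$ index the $q$ largest of these numbers, and let $S$ be its complement. Let $U$ consist of the columns of $R$ in $S$. It has full column rank, so we may scale $R$ to make the $2q$-th smallest singular value of $U$ equal to one.

Take $d$ in (6) to be the indicator of $S$. The Hahn–Banach theorem, applied to each row, gives $M\in\mathbb R^{m\times m}$ with $R[d]G=MR$ and $\|M_i\|_1\le\eta\sqrt n$ for all $i$. Since $2\eta\le\delta^2$, the matrix $M$ is compressible. Restricting to the columns in $S$ gives

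$$UG_{SS}=MU.\tag{7}$$

Set $\tau=\min\{1,\delta^2n^{3/2}/\sum_{j\in S}w_j\}$ and $Y=\tau U$. Then $Y$ is compressible, and from now on we use the code $(S,\hat Y,\hat M)$.

Write $E=Y-\hat Y$ and $E'=M-\hat M$. By (3), each has at most $4\delta^2n\le q$ singular values greater than $1/2$. Thus there are subspaces $\mathcal W\subset\mathbb R^S$ and $\mathcal W'\subset\mathbb R^m$, each of codimension at most $q$, on which $E$ and $E'$ respectively have Euclidean operator norm at most $1/2$.

The matrix $Y$ has norm at most one on a subspace of dimension $2q$. Intersecting that subspace with $\mathcal W$ and using the min-max principle gives $\|\hat YQ\|_2\le3/2$. Therefore

$$\|YQ\|_F\le\tfrac32\sqrt q+\delta\sqrt n\le2\sqrt q.\tag{8}$$

*Step 3: $U$ is compressible.* Suppose $\tau<1$. Then $\tau w_j\ge\delta^2\sqrt n$ for every $j\in J$. Choosing the signs $d$ in (6) separately for each row $i$ gives

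$$\sum_j|R_{ij}||(Gx)_j|\le\eta\sqrt n\,\|Rx\|_\infty.$$

Sum over $i$, multiply by $\tau$, and take $x=Q\xi$, extended by zero on $J$. With $B=G_{JS}Q$, we obtain

$$\delta^2\|B\xi\|_1\le2n\eta\,\|YQ\xi\|_\infty\quad\text{for all }\xi\in\mathbb R^q.\tag{9}$$

Now let $\xi$ be standard Gaussian. The nuclear norm is at most the sum of the Euclidean row norms, so (4) gives $\mathbb E\|B\xi\|_1\ge\frac34\kappa n$. The map $\xi\mapsto\|B\xi\|_1$ is $3\sqrt n$-Lipschitz. By Lemma 3(i)–(ii) and (8),

$$\mathbb P(\|B\xi\|_1\le\kappa n/4)\le e^{-\kappa^2n/72}<e^{-8\kappa^2n/625}\le\mathbb P(\|YQ\xi\|_\infty\le25/\kappa).$$

Some $\xi$ therefore satisfies both $\|B\xi\|_1>\kappa n/4$ and $\|YQ\xi\|_\infty\le25/\kappa$. Then (9) gives $\eta>\delta^2\kappa^2/200$, which is false. Hence $\tau=1$ and $Y=U$.

*Step 4: the dimension count.* By our scaling, $\|Ux\|_2\ge\|x\|_2$ on a subspace $\mathcal Z\subset\mathbb R^S$ of dimension $n-3q$. On $\mathcal Z\cap\mathcal W$ we have $\|\hat Yx\|_2\ge\frac12\|x\|_2$, so the code is regular. Multiplying (7) by $H$ gives

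$$(O^\top+HE)G_{SS}=(X+HE')U.\tag{10}$$

The subspace

$$\mathcal Z'=\{x\in\mathcal Z: G_{SS}x\in\mathcal W,\ Ux\in\mathcal W'\}$$

has dimension at least $n-5q$. For $x\in\mathcal Z'$, identity (10) yields

$$\|XUx\|_2\le2\|G_{SS}x\|_2+\|Ux\|_2\le7\|Ux\|_2.$$

Thus $X$ has norm at most $7$ on a subspace of $\mathbb R^m$ of dimension at least $n-5q$. At most $m-n+5q$ of its $p$ singular values exceed $7$. The number of remaining singular values is at least

$$p-(m-n+5q)=2n-m-9q\ge\theta n-9q\ge q.$$

This is the only use of the gap between $m$ and $2n$. We conclude that $\|P^\top X\|_2\le7$.

*Step 5: the contradiction.* Multiply (10) by $P^\top$ on the left and by $Q$ on the right, and use $U=\hat Y+E$:

$$(OP)^\top G_{SS}Q-P^\top X\hat YQ=P^\top XEQ+(P^\top HE')(UQ)-P^\top HEG_{SS}Q.$$

For the first and third terms, use (3) and the inequality $\|Z\|_*\le\sqrt q\|Z\|_F$ for $q\times q$ matrices. For the second, use (3), (8) and $\|Z_1Z_2\|_*\le\|Z_1\|_F\|Z_2\|_F$. The right-hand side then has nuclear norm at most

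$$(7+4+6)\,\delta\sqrt{qn}\le\kappa n,$$

contradicting (5). Hence $\lambda_m(G)\ge\eta\sqrt n/6000\ge c\theta^6\sqrt n$. ∎

### D. Proof and scope of the main theorem

*Proof of Theorem 1.* Work on the events of Lemma 3(iv) and Theorem 9. For large $n$, every row of $G$ has $\ell_1$ norm between $\frac34\sqrt n$ and $\sqrt n$.

In statement (i), the upper bound follows from $R=I_n$. The lower bound follows from Theorem 9 and monotonicity in $m$.

In statement (ii), the upper bound follows from Theorem 7(ii). For the lower bound, $\lambda_m(G)\ge\alpha(G)\ge\frac12$ settles the case $\Lambda=n$. It also gives $\max\{\lambda_m(G),10^4\}\le2\cdot10^4\lambda_m(G)$. When $\Lambda<n$, we have $\ln(2m/n)\le2\Lambda$, and Theorem 8 completes the proof. ∎

**Remark 10** (A polynomial dependence on $\theta$ is necessary). Fix a set $J$ of $\lceil\theta n\rceil$ neurons, with complement $S$. The norm

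$$N(x)=\max\Big\{\|x_S\|_\infty,\ \theta\|x_J\|_\infty,\ \frac{\|(Gx)_S\|_\infty}{\theta\sqrt n}\Big\}$$

has $m=\lfloor(2-\theta)n\rfloor$ rows. With probability tending to one, $\sum_{j\in J}|G_{kj}|\le\theta\sqrt n$ for all $k$. Then $N(x)\le1$ implies $\|Gx\|_\infty\le2\sqrt n$ and $\|x\|_2\le\sqrt n/\theta$, so

$$N([d]Gx)\le\max\{\theta\sqrt n,\ 2\theta\sqrt n,\ 9/\theta^2\}.$$

Hence $\lambda_m(G)\le2\theta\sqrt n$ for large $n$.

**Example 11** (Square weights can help structured networks). Theorem 9 does not extend to all matrices with spread rows. Let $s=n/2$ be a power of two, and let $W\in\mathbb R^{s\times s}$ be orthogonal with entries $\pm s^{-1/2}$. Take

$$A=\begin{bmatrix}0&W\\W&0\end{bmatrix},\qquad R=\begin{bmatrix}W&0\\0&s^{1/4}I_s\end{bmatrix}.$$

For $d=(d',d'')$, the matrix $R[d]AR^{-1}$ has zero diagonal blocks and off-diagonal blocks $s^{-1/4}W[d']W$ and $s^{1/4}[d'']$. Thus $\lambda_n(A)\le s^{1/4}$, whereas $\alpha(\lceil A\rceil_{\rm Mzr})=s^{1/2}$.

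**Remark 12** (Nonmonotone activations and implicit networks). Our upper bounds control induced norms over $[-1,1]^n$, while our lower bounds use only log norms over $[0,1]^n$. The orders in Theorem 1 therefore hold for every slope range $[d_1,1]$ with $-1\le d_1\le0$. They also hold for the best Lipschitz constant, over $m$-row norms, of the implicit layer $x\mapsto\Phi(Gx+u)$.

## VI. Discussion

For Gaussian networks with unit dissipation, the Perron weight of [1] is within a constant factor of the best invertible $\ell_1/\ell_\infty$ weight. An unbounded improvement by $m$-row norms requires $(2-o(1))n$ rows. With $2n$ rows, the weight in Theorem 7(i) attains the optimal order and requires no optimization.

These limits concern the numbers of facets and vertices. They do not apply to polytopes that have many of both but admit a short description. For example, by Kashin's theorem [16], some $R\in\mathbb R^{2n\times n}$ makes $\|Rx\|_1$ equivalent to $\|x\|_2$ up to an absolute constant. This norm certifies a constant gain.

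We have not optimized the constants. We leave open the correct power of $\theta$, which lies between $1$ and $6$, the behavior as $m/n$ approaches $2$ from below, and the effect of widely varying dissipation rates.

## Appendix

### A. Proof of Lemma 3

Statement (i) is Gaussian concentration [17].

For statement (ii), Šidák's inequality [18] states that $\mathbb P(\|Z\xi\|_\infty\le s)\ge\prod_i\mathbb P(|Z_i\xi|\le s)$. For a nonzero row, put $a_i=s^2/(2\|Z_i\|_2^2)$. The $i$-th factor is at least

$$1-e^{-a_i}\ge\exp\big(-1/(e^{a_i}-1)\big).$$

The first bound follows from $e^{a_i}-1\ge a_i$, and the second from $a_i\ge s^2/2$.

For statement (iii), $\Gamma=\sqrt nP^\top GQ$ is a standard Gaussian $q\times q$ matrix. We have $\mathbb E\|\Gamma\|_2\le2\sqrt q$ by [17], and $\mathbb E\|\Gamma\|_F\ge\sqrt{2/\pi}\,q$. Since $\|\Gamma\|_F^2\le\|\Gamma\|_*\|\Gamma\|_2$, Cauchy–Schwarz gives $\mathbb E\|\Gamma\|_*\ge q^{3/2}/\pi$.

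By symmetry and convexity, $\mathbb E\|\Gamma-\sqrt nZ\|_*\ge\mathbb E\|\Gamma\|_*$. The nuclear norm is $\sqrt q$-Lipschitz with respect to the Frobenius norm. By (i), the probability in question is at most

$$\exp\big(-\tfrac12(\tfrac1\pi-\tfrac18)^2q^2\big)\le e^{-q^2/60}.$$

For statement (iv), invertibility holds almost surely. The bounds on $\|G\|_2$ and the row norms follow from (i), the estimate $\mathbb E\|G\|_2\le2$, and a union bound. The probability that some entry has modulus below $n^{-3}$ is at most $n^{-1/2}$.

The empirical spectral distribution of $G$ converges to the uniform law on the unit disk [19], which gives $\alpha(G)\ge\frac12$. Finally, the spectral abscissa of a Metzler matrix lies between its smallest and largest row sums. The row sums of $\lceil G\rceil_{\rm Mzr}$ differ from $\|G_k\|_1$ by at most $6$. ∎

### B. Proof of Lemma 5

Write $\sigma=d^+-d^-$ with $d^\pm\in\{0,1\}^n$, and set

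$$F_\sigma=b\big(e^{[d^+]A/b}-e^{[d^-]A/b}\big).$$

By (2), $\|F_\sigma\|\le2eb$. Since $e^t-1-t\le t^2$ on $[0,1]$, we also have $\|F_\sigma-[\sigma]A\|_2\le18/b$.

Take $B=F_{\sigma'}F_\sigma$ and $E=[\sigma']A[\sigma]A-B$. Then $\|B\|\le4e^2b^2\le30b^2$ and

$$\|E\|_2\le2\cdot3\cdot\frac{18}b+\Big(\frac{18}b\Big)^2\le\frac{216}b.\qquad∎$$

### C. Proof of Lemma 6

Let $e_k$ be the $k$-th coordinate vector and let $T=[e_k]A$. Since $T^2=A_{kk}T$,

$$e^{T/b}=I_n+\frac{e^y-1}{y}\,\frac Tb,\qquad y=A_{kk}/b\in[-1,1].$$

The scalar factor is at least $1-1/e$, and $\|e^{T/b}\|\le e$. Hence $\|T\|\le6b$, that is,

$$\|e_k\|\,|(Ax)_k|\le6b\|x\|\quad\text{for all }k,x.\tag{11}$$

Let $\omega=\max_k\|e_k\|$. Applying (11) with a maximizing $k$ and $x=e_l$ gives $\|e_l\|\ge\omega/(6bn^3)$ for every $l$. A second application gives $\omega\|Ax\|_\infty\le36n^4\|x\|$.

Fix $d\in[0,1]^n$ and put $M=[d]A$. Every vector $z$ satisfies $\|z\|\le\omega\sqrt n\|z\|_2$. Thus, for $j\ge1$,

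$$\|M^jx\|\le\omega\sqrt n\,3^{j-1}\|Ax\|_2\le12\cdot3^jn^5\|x\|.$$

For $j\ge20$ we have $b^j\ge n^5$. So for $t\in[0,1]$, the degree-$19$ Taylor polynomial $\Pi(t)$ of $e^{tM/b}$ satisfies

$$\|\Pi(t)\|\le e+12\sum_{j\ge20}\frac{3^j}{j!}\le4.$$

Markov's inequality states that a real polynomial $f$ of degree at most $k$ satisfies $\max_{[0,1]}|f'|\le2k^2\max_{[0,1]}|f|$. Apply it to $v^\top\Pi(t)x$, for all $x$ of norm one and all $v$ of dual norm one. This gives

$$\|M\|/b=\|\Pi'(0)\|\le2\cdot19^2\cdot4<3000.$$

Every $d\in[-1,1]^n$ is a difference of two vectors in $[0,1]^n$, which proves the lemma. ∎
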